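# Inverse Iteration on Joint Level Sets of the Rayleigh Quotient

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

Inverse iteration is considered for a real symmetric matrix and a fixed shift below the spectrum. We ask what can be concluded from the Rayleigh quotients of $N$ iterates alone. For a given spectrum we derive sharp upper and lower bounds for the Rayleigh quotients of all other iterates. Two vectors, each in an invariant subspace of dimension at most $N+1$, attain these bounds for all steps at once. For an unknown spectrum, any $2m-1$ Rayleigh quotients are reproduced by a unique model problem of order at most $m$. Its eigenvalues are the best upper bounds for the smallest eigenvalues that these data allow. Finally, we characterize the finite sequences which occur as consecutive Rayleigh quotients. Monotone decrease turns out to be the beginning of an infinite hierarchy of inequalities.

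KEY WORDS: Symmetric eigenvalue problem; Inverse iteration; Rayleigh quotient; Moment problem.

## 1. Introduction

Let $A$ be a real symmetric matrix whose distinct eigenvalues, of any multiplicities, are $\lambda_1<\dots<\lambda_n$. Throughout, the shift satisfies $\sigma<\lambda_1$. Starting from $x^{(0)}=x\ne0$, inverse iteration forms the vectors

$$x^{(k)}=(A-\sigma I)^{-k}x,\qquad k=0,1,2,\dots \tag{1}$$

Its progress is commonly monitored by the Rayleigh quotients

$$\ell_k(x)=\frac{(x^{(k)},Ax^{(k)})}{(x^{(k)},x^{(k)})}. \tag{2}$$

Neymeyr [1] determined the range of $\ell_1$ on a level set of $\ell_0$. Put $\Delta_{i,l}(t)=(t-\lambda_i)/(\lambda_l-t)$ and $\rho_{i,l}=(\lambda_i-\sigma)/(\lambda_l-\sigma)$. If $\lambda_i<\ell_0<\lambda_{i+1}$, then

$$\Delta_{i,i+1}(\ell_1)\le\rho_{i,i+1}^2\,\Delta_{i,i+1}(\ell_0),\qquad \Delta_{1,n}(\ell_1)\ge\rho_{1,n}^2\,\Delta_{1,n}(\ell_0), \tag{3}$$

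and both bounds are attained in two-dimensional invariant subspaces. Upper estimates of this type go back to Knyazev [2]. They have been extended to preconditioned and block iterations, see e.g. [3, 4]. These estimates start from the data of one iterate. To our knowledge, the corresponding problem for the Rayleigh quotients of several iterates has not been studied.

If the norms of the iterates (1) are recorded too, one knows consecutive moments of a spectral measure. Then Gauss quadrature [5] and the Markov–Krein theory of Chebyshev systems [6] apply; see Prékopa [7] for measures on a given finite set. The numbers (2), however, supply only every second *ratio* of consecutive moments. For $\sigma=0$ they say that the measure annihilates the functions

$$f_k(t)=(t-\ell_k)\,t^{-2k}. \tag{4}$$

These depend on the data, and in general they do not form a Chebyshev system together with the constant function. For example, $\ell_0=6$ and $\ell_1=6/11$ give $f_0+11f_1=(t-1)(t-2)(t-3)/t^2$, which has three positive zeros. We show that a full counterpart of the classical theory exists nevertheless.

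It also settles which convergence curves inverse iteration can have. For GMRES any nonincreasing residual curve is possible [8], and the Ritz values of the Arnoldi method can be prescribed as well [9]. Inverse iteration with a definite shifted matrix is far more rigid. For instance, if $\sigma=0$, then the Rayleigh quotients $4,3,2$ can be followed by any number in $(0,12/7]$ and by no other.

## 2. Convergence estimates on joint level sets

After some steps of inverse iteration one knows more than the latest Rayleigh quotient. How much do the earlier values restrict the further course of the iteration, and what takes the place of the pairs $(\lambda_i,\lambda_{i+1})$ and $(\lambda_1,\lambda_n)$ in (3)?

Let $K=\{k_1<\dots<k_N\}$ be a set of $N\geq1$ *observed steps*, not necessarily consecutive. The *joint level set* through $x$ is

$$L_K(x)=\{y\ne0;\ \ell_k(y)=\ell_k(x)\text{ for all }k\in K\}. \tag{5}$$

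We write $c_K(k)$ for the number of elements of $K$ larger than $k$. Thus $c_K(k)=0$ for all future steps $k>k_N$.

The *spectral measure* $\mu_x$ gives $\lambda_i$ the weight $\|\Pi_ix\|^2/\|x\|^2$, where $\Pi_i$ is the orthogonal projector onto the eigenspace. The number of its atoms is the *grade* of $x$. The quotients (2) depend only on $\mu_x$.

An index set $\mathcal I\subset\{1,\dots,n\}$ with $N+1<n$ elements is called *even* (*odd*) if every index outside $\mathcal I$ is larger than an even (odd) number of elements of $\mathcal I$. This is Gale's evenness condition for the facets of a cyclic polytope [10], which also governs the discrete moment problem [7]. An even set consists of pairs of adjacent indices, together with $n$ if $N+1$ is odd. An odd set consists of $1$ and such pairs, together with $n$ if $N+1$ is even.

**Theorem 2.1.** *Let $\sigma<\lambda_1$, $x\neq0$ and $n\ge N+2$. Then $L_K(x)$ contains a vector $x_+$ whose eigencomponents belong to an even index set, and a vector $x_-$ whose eigencomponents belong to an odd index set. Their spectral measures are unique. For all $y\in L_K(x)$ and all $k\notin K$,*

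$$(-1)^{c_K(k)}\ell_k(x_-)\ \le\ (-1)^{c_K(k)}\ell_k(y)\ \le\ (-1)^{c_K(k)}\ell_k(x_+). \tag{6}$$

*In particular, $x_+$ shows the poorest and $x_-$ the fastest convergence in every future step. If one of the bounds is attained for a single $k\notin K$, then $\mu_y=\mu_{x_+}$ or $\mu_y=\mu_{x_-}$, respectively.*

*If $n\le N+1$, then all vectors in $L_K(x)$ have the same spectral measure.*

**Remark 2.2.** The extremal index sets for small $N$ are as follows.

| $N$ | poorest convergence | fastest convergence |
|---|---|---|
| 1 | $\{i,i+1\}$ | $\{1,n\}$ |
| 2 | $\{i,i+1,n\}$ | $\{1,l,l+1\}$ |
| 3 | $\{i,i+1,l,l+1\}$ | $\{1,l,l+1,n\}$ |

The first row gives (3). By the equality statement, a bound in (6) for a future step is strictly sharper than the one obtained from $\ell_{k_N}$ alone whenever its extremal vector has grade at least three.

As an example take $A=\operatorname{diag}(1,2,4,8)$, $\sigma=0$, $x=(1,1,1,1)^T$ and $K=\{0,1\}$. The squared components of $x_+$ and $x_-$ are proportional to $(73,133,0,102)$ and $(60,0,133,31)$. To three decimals, (6) encloses $\ell_2=1.071$ in $[1.027,1.104]$, whereas (3) gives $[1.007,1.149]$.

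In all proofs we replace $A$ by $A-\sigma I$, so that $\sigma=0$. Unless stated otherwise, a *measure* is a probability measure with finite support in $(0,\infty)$. We interpolate the Rayleigh quotients by half steps,

$$R_j(\mu)=\frac{\int t^{1-j}\,d\mu}{\int t^{-j}\,d\mu},\qquad j=0,1,2,\dots, \tag{7}$$

so that $\ell_k(x)=R_{2k}(\mu_x)$. A condition $R_j(\mu)=\ell$ is linear in $\mu$, since it reads

$$\int(t-\ell)\,t^{-j}\,d\mu=0. \tag{8}$$

The following lemma replaces the missing Chebyshev property. The idea is to apply a discrete Rolle theorem along the orthogonal polynomials of one of the two measures to be compared. The recurrence used for this is Christoffel's formula for kernel polynomials, which also underlies the qd algorithm [11]. A continuous relative is Mazure's theorem [12]: dividing an extended Chebyshev space by an element with positive Bernstein coordinates and differentiating yields such a space again.

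**Lemma 2.3.** *Let $\mu,\nu$ be measures, $\eta\in\{1,-1\}$, $p\ge0$, and let $j_0<\dots<j_p$ satisfy*

$$\eta\,(-1)^{p-i}\bigl(R_{j_i}(\nu)-R_{j_i}(\mu)\bigr)\ge0,\qquad i=0,\dots,p.$$

*Let $Q(t)=\prod_{i=1}^{p+1}(a_i-t)$, with all $a_i>0$, vanish on the support of $\nu$. Then $\eta\int Q\,t^{-j}d\mu\ge0$ for some $j$.*

*Proof.* Let $\nu$ have $m$ atoms, and number the $a_i$ so that these atoms are $a_1,\dots,a_m$. For $1\le r\le m$ let $P_{r,j}$ be the polynomial of degree $r$ with leading coefficient $(-1)^r$ which is orthogonal to all polynomials of lower degree with respect to $t^{-j}d\nu$. Its zeros are positive, so $P_{r,j}(0)>0$. We have

$$P_{1,j}=R_j(\nu)-t,\qquad P_{m,j}=\prod_{i=1}^m(a_i-t).$$

For $m<r\le p+1$ put $P_{r,j}=\prod_{i=1}^r(a_i-t)$. Then, for $1\le r\le p$ and $j\ge1$,

$$P_{r+1,j}=q_{r,j}P_{r,j}-t\,P_{r,j-1},\qquad q_{r,j}=\frac{P_{r+1,j}(0)}{P_{r,j}(0)}>0. \tag{9}$$

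This is clear for $r\ge m$. For $r<m$ the polynomial $(q_{r,j}P_{r,j}-P_{r+1,j})/t$ has degree $r$ and leading coefficient $(-1)^r$. It is orthogonal to all lower degrees with respect to $t^{-(j-1)}d\nu$, and hence equals $P_{r,j-1}$.

Set $d_{r,j}=\int P_{r,j}\,t^{-j}d\mu$. For fixed $r$ define $\pi_0=1$ and $\pi_j=q_{r,j}\pi_{j-1}>0$. Then (9) gives

$$\pi_{j-1}\,d_{r+1,j}=\pi_j\,d_{r,j}-\pi_{j-1}\,d_{r,j-1}.$$

Say that a sequence $(d_j)$ *alternates* on $i_0<\dots<i_s$ if $\eta(-1)^{s-l}d_{i_l}\ge0$ for all $l$. Suppose that $(d_{r,j})_j$ does so, with $s\ge1$. Summing the last identity over $i_{l-1}<j\le i_l$ shows that this range contains a $j$ with $\eta(-1)^{s-l}d_{r+1,j}\ge0$. Hence $(d_{r+1,j})_j$ alternates on $s$ indices.

Since $d_{1,j}=(R_j(\nu)-R_j(\mu))\int t^{-j}d\mu$, the sequence $(d_{1,j})_j$ alternates on $p+1$ indices. After $p$ steps we obtain $\eta\,d_{p+1,j}\ge0$ for some $j$, which is the assertion. □

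**Lemma 2.4.** *If $R_j(\mu)=R_j(\nu)$ for $N\geq0$ distinct indices $j$, and if the two supports together contain at most $N+1$ points, then $\mu=\nu$.*

*Proof.* Suppose $\mu\ne\nu$, and let $U$ be the union of the supports. The line through $\mu$ and $\nu$ contains the measure $\mu'=(\mu+\nu)/2$, whose support is $U$. It also contains a measure $\nu'$ whose support omits some $u\in U$. By (8), $R_j(\mu')=R_j(\nu')$ at the $N$ given indices.

The polynomial $Q=\prod_{a\in U\setminus\{u\}}(a-t)$ has a degree between $1$ and $N$, and it vanishes on the support of $\nu'$. So Lemma 2.3 applies to $\mu',\nu'$ with either sign $\eta$. But $\int Q\,t^{-j}d\mu'$ has the strict sign of $Q(u)$ for every $j$, a contradiction. □

**Lemma 2.5.** *Let $R_j(\mu)=R_j(\nu)$ on a set $J$ of $N\ge0$ indices, and let $\mu\ne\nu$. Let $Q(t)=\prod_{i=1}^{N+1}(a_i-t)$, with all $a_i>0$, vanish on the support of $\nu$. If $\eta\in\{1,-1\}$ and $\eta Q\ge0$ on the support of $\mu$, then*

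$$\eta\,(-1)^{c_J(j)}\bigl(R_j(\nu)-R_j(\mu)\bigr)>0\qquad\text{for all }j\notin J. \tag{10}$$

*Proof.* If (10) fails for some $j$, then Lemma 2.3 applies on $J\cup\{j\}$ with the sign $-\eta$. Thus $\eta\int Q\,t^{-j'}d\mu\le0$ for some $j'$, and $Q$ must vanish on the support of $\mu$. Both supports then lie among the zeros of $Q$, and Lemma 2.4 gives $\mu=\nu$. □

*Proof of Theorem 2.1.* The case $n\le N+1$ is Lemma 2.4, so let $n\ge N+2$. We work with an arbitrary set $J$ of $N$ indices; the theorem concerns $J=\{2k;\ k\in K\}$. Let $W$ be the simplex of measures on the spectrum of $A$, and for $\mu\in W$ let

$$C(\mu)=\{\nu\in W;\ R_j(\nu)=R_j(\mu),\ j\in J\}.$$

By (8) this is a polytope.

The polynomial $Q_{\mathcal I}(t)=\prod_{i\in\mathcal I}(\lambda_i-t)$ is nonnegative on the spectrum exactly if $\mathcal I$ is even, and nonpositive exactly if $\mathcal I$ is odd. Therefore Lemma 2.5 yields (6) and the equality statement. It also yields uniqueness, because two different candidates would satisfy opposite strict inequalities. It remains to prove existence.

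For a set $S$ of $N$ eigenvalue indices consider

$$D_S(\mu)=\det\bigl[(\lambda_i-R_j(\mu))\,\lambda_i^{-j}\bigr]_{j\in J,\ i\in S},$$

a rational function of the weights of $\mu$ without poles in $W$. It does not vanish identically. To see this, let the atoms of $\mu$ have the indices $S\cup\{l\}$ with $l\notin S$. If $D_S(\mu)=0$, then a nonzero signed measure $\delta$ carried by $S$ satisfies the $N$ equations (8). For small $\varepsilon>0$, normalizing $\mu+\varepsilon\delta$ gives a second element of $C(\mu)$ with the same support, contrary to Lemma 2.4. Consequently the *generic* measures, for which all $D_S(\mu)$ are nonzero, are dense in $W$.

Let $\mu$ be generic. Then every element of $C(\mu)$ has at least $N+1$ atoms. Fix $j^*>\max J$. As a quotient of linear functions with a positive denominator, $R_{j^*}$ takes its maximum on $C(\mu)$ at a vertex $\nu$. A vertex has at most $N+1$ atoms, so the index set $\mathcal I$ of $\nu$ has exactly $N+1$ elements.

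Let $l\notin\mathcal I$, and choose $S\subset\mathcal I$ with $N$ elements. Since $D_S(\mu)\ne0$, the equations (8) have a solution $\delta$ carried by $S\cup\{l\}$ with weight $1$ at $\lambda_l$. Normalizing $\nu+\varepsilon\delta$ for small $\varepsilon>0$ gives a measure $\nu_\varepsilon\in C(\mu)$ with index set $\mathcal I\cup\{l\}$. By Lemma 2.5, the difference $R_{j^*}(\nu)-R_{j^*}(\nu_\varepsilon)$ has the sign of $Q_{\mathcal I}(\lambda_l)$. Maximality forces $Q_{\mathcal I}(\lambda_l)>0$, so $\mathcal I$ is even. In the same way a minimizing vertex has an odd index set.

An arbitrary $\mu\in W$ is a limit of generic measures. Along a subsequence the associated even (odd) index sets are constant and the extremal measures converge. By continuity of the $R_j$, the limit belongs to $C(\mu)$. Every element of $W$ is the spectral measure of some vector, which completes the proof. □

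## 3. Convergence estimates for an unknown spectrum

Now suppose that only $\sigma$ and the observed Rayleigh quotients are known. A *model of order $m$* consists of a matrix $B=\operatorname{diag}(\theta_1,\dots,\theta_m)$ with $\sigma<\theta_1<\dots<\theta_m$ and a unit vector $z$ with positive components. After the shift, this is the same as a measure with $m$ atoms. The quotients $\ell_k(z)$ are formed with $B$ in place of $A$.

If $x$ has grade greater than $m$, we denote by $\vartheta_1(k)<\dots<\vartheta_m(k)$ the Ritz values of $A$ in $\operatorname{span}\{x^{(k)},\dots,x^{(k+m-1)}\}$.

**Theorem 3.1.** *Let $\sigma<\lambda_1$, $x\neq0$, and let $K$ consist of $N=2m-1$ steps. There is exactly one model of order at most $m$ with $\ell_k(z)=\ell_k(x)$ for all $k\in K$. If the grade of $x$ is at most $m$, then $\mu_z=\mu_x$. Otherwise the model has order $m$ and the following holds.*

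*(a) For every $k\notin K$,*

$$(-1)^{c_K(k)}\bigl(\ell_k(z)-\ell_k(x)\bigr)>0. \tag{11}$$

*(b) Each of the intervals $(\sigma,\theta_1),(\theta_1,\theta_2),\dots,(\theta_m,\infty)$ contains an eigenvalue of $A$. In particular, $\lambda_i<\theta_i<\lambda_{n-m+i}$.*

*(c) The model eigenvalues lie between the Ritz values of the last $m$ and of the first $m$ iterates in the observed range:*

$$\vartheta_i(k_N-m+1)\le\theta_i\le\vartheta_i(k_1),\qquad i=1,\dots,m. \tag{12}$$

The model is itself an eigenproblem with the observed data. Hence no upper bound for $\lambda_i$, or for a future Rayleigh quotient, that uses only these data can be smaller than the value which the model provides.

**Remark 3.2.** For three consecutive quotients $\ell_0>\ell_1>\ell_2$ the model is explicit. Let $\sigma=0$, $s=\theta_1+\theta_2$ and $h=\theta_1^{-1}+\theta_2^{-1}$. For a problem of order two, (3) is an equality, which can be written as $\ell_{k+1}^{-1}=h-(s-\ell_k)^{-1}$, cf. [1, Eq. (8)]. Taking $k=0,1$ gives

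$$(s-\ell_0)(s-\ell_1)=\ell_1\ell_2\,\frac{\ell_0-\ell_1}{\ell_1-\ell_2},\qquad h=\frac1{\ell_1}+\frac1{s-\ell_0}. \tag{13}$$

Here $s$ is the root larger than $\ell_0$, and $\theta_1,\theta_2$ are the zeros of $t^2-st+s/h$.

The quotients $4,3,2$ yield $s=6$ and $h=5/6$. They therefore imply

$$\lambda_1\le3-3/\sqrt5\approx1.658,\qquad\lambda_n\ge3+3/\sqrt5,\qquad\ell_3\le12/7.$$

Aitken's $\Delta^2$ extrapolation offers no such guarantee. Applied to the quotients $3,2,12/7$ of this model, it returns $1.6$, which lies below the spectrum.

*Proof of Theorem 3.1.* Let $\mu=\mu_x$. Again we admit any set $J$ of $2m-1$ indices.

*Existence.* If $\mu$ has at most $m$ atoms, take $\nu=\mu$. Otherwise choose finite grids in $[\lambda_1,\lambda_n]$ which contain the spectrum and whose mesh sizes tend to zero. Apply the proof of Theorem 2.1 to the diagonal matrices having these grids as spectra. An even set with $2m$ elements consists of $m$ adjacent pairs. So we obtain measures which agree with $\mu$ in all $R_j$, $j\in J$, and are carried by $m$ pairs of neighboring grid points. Along a subsequence the positions and total weights of the pairs converge. The limit $\nu$ has at most $m$ atoms and satisfies $R_j(\nu)=R_j(\mu)$ on $J$.

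*Uniqueness and (a).* Let $\nu$ be any such measure, with atoms $\theta_i$, and put $\omega(t)=\prod_i(\theta_i-t)$. Assume $\mu\neq\nu$. We first note:

$(*)$ A polynomial $Q=\prod_{i=1}^d(a_i-t)$ with $a_i>0$ and $1\le d\le2m-1$ which vanishes on the support of $\nu$ takes both signs on the support of $\mu$.

Indeed, otherwise Lemma 2.5, applied to $d-1$ indices from $J$, would give a strict inequality at the remaining indices of $J$.

By $(*)$, the nonnegative polynomial $\omega^2$ has degree $2m$. Thus $\nu$ has exactly $m$ atoms, and Lemma 2.5 with $Q=\omega^2$ shows

$$(-1)^{c_J(j)}\bigl(R_j(\nu)-R_j(\mu)\bigr)>0,\qquad j\notin J. \tag{14}$$

This proves (11). It also proves uniqueness, since (14) could be applied to two different models in both orders. In particular, a measure with at most $m$ atoms is its own model.

*(b)* Apply $(*)$ to the polynomials

$$\frac{\omega^2}{\theta_1-t},\qquad\frac{\omega^2}{(\theta_i-t)(\theta_{i+1}-t)},\qquad\frac{\omega^2}{\theta_m-t}.$$

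The first is positive only for $t<\theta_1$. The second is negative only in $(\theta_i,\theta_{i+1})$. The third is negative only for $t>\theta_m$.

*(c)* We show that the model eigenvalues decrease if an index moves to the right. Let $j\in J$ and $j+1\notin J$, and let $J'$ arise from $J$ by replacing $j$ with $j+1$. Let $\nu$ and $\nu'$ be the two models, with atoms $\theta_i$ and $\theta_i'$. Their quotients agree on the $2m-2$ indices of $J\cap J'$. Since $R_{j+1}(\nu')=R_{j+1}(\mu)$, inequality (14) gives

$$(-1)^{c_{J\cap J'}(j+1)}\bigl(R_{j+1}(\nu)-R_{j+1}(\nu')\bigr)>0.$$

Fix $l$. The polynomial $Q=\omega\prod_{i\ne l}(\theta_i'-t)$ has degree $2m-1$. It vanishes at all atoms of $\nu$ and $\nu'$, except possibly at $\theta_l'$. If $Q(\theta_l')\le0$, then Lemma 2.5 with $\eta=-1$ would reverse the last inequality. Hence $Q(\theta'_l)>0$, that is,

$$(-1)^{l-1}\omega(\theta_l')>0,\qquad l=1,\dots,m.$$

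As $\omega$ has the sign $(-1)^m$ for large $t$, it follows that $\theta_1'<\theta_1<\theta_2'<\dots<\theta_m'<\theta_m$.

Now let $J(k)=\{2k,2k+1,\dots,2k+2m-2\}$. Moves of the above kind lead from $J(k_1)$ to $\{2k;\ k\in K\}$, and from there to $J(k_N-m+1)$. So it suffices to show that the model for $J(k)$ has the eigenvalues $\vartheta_i(k)$.

Put $e=2k+2m-2$, and let $\gamma$ be the $m$-point Gauss rule for $t^{-e}d\mu$. Its nodes are the Ritz values in the $m$-dimensional Krylov space of $A$ generated by $x^{(k+m-1)}$, see [5]. This space is $\operatorname{span}\{x^{(k)},\dots,x^{(k+m-1)}\}$. For $j\in J(k)$ the rule integrates $t^{e-j}$ and $t^{e-j+1}$ exactly, as the exponents lie between $0$ and $2m-1$. Thus $t^e\,d\gamma$, after normalization, is the model for $J(k)$. □

Typically, the Rayleigh quotients themselves approach $\lambda_1$ with the factor $\rho_{1,2}^2$ per step. By (12), the model recovers from the same numbers the rates of an $m$-dimensional subspace iteration.

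**Corollary 3.3.** *In Theorem 3.1 let $x$ have grade greater than $m$, and let $\Pi_ix\ne0$ for $i=1,\dots,m$. Then*

$$0<\theta_i-\lambda_i\le C\,\rho_{i,m+1}^{2k_1},\qquad i=1,\dots,m,$$

*where $C$ depends on $A$, $\sigma$, $x$ and $m$, but not on $K$.*

*Proof.* We use the standard argument for Ritz values, cf. [13]. For $l\le m$ apply $\prod_{r\le m,\,r\ne l}(A-\lambda_rI)$ to $x^{(k_1+m-1)}$. The result lies in $\operatorname{span}\{x^{(k_1)},\dots,x^{(k_1+m-1)}\}$. After scaling it has the form $u_l+v_l$, where $u_l$ is a unit eigenvector for $\lambda_l$, and $v_l$ lies in the invariant subspace of $\lambda_{m+1},\dots,\lambda_n$ with $\|v_l\|=\mathcal O(\rho_{l,m+1}^{k_1})$. The Courant–Fischer principle, applied to the span of the first $i$ of these vectors, gives

$$\vartheta_i(k_1)\le\lambda_i+(\lambda_n-\lambda_i)\sum_{l\le i}\|v_l\|^2.$$

Now use Theorem 3.1(b) and (c). □

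These statements concern exact data. We make no claim about the sensitivity of the model to errors in the Rayleigh quotients.

## 4. The possible sequences of Rayleigh quotients

Fix $\sigma$. We call $(\ell_0,\dots,\ell_M)$ a *history* if $\ell_k=\ell_k(x)$ for some symmetric matrix with spectrum in $(\sigma,\infty)$ and some $x\ne0$. Any block of consecutive entries of a history is again a history.

For a history of length $2m-1$, let $G_m(\ell_0,\dots,\ell_{2m-2})$ be the next Rayleigh quotient of its model from Theorem 3.1. Then $G_1(\ell_0)=\ell_0$. For $\sigma=0$ and $\ell_0>\ell_1>\ell_2$, Remark 3.2 gives $G_2=\bigl(h-(s-\ell_2)^{-1}\bigr)^{-1}$ with $s,h$ from (13).

A sequence $(\ell_0,\dots,\ell_M)$ is called *regular* if $\ell_0>\sigma$ and

$$\sigma<\ell_k<G_m(\ell_{k-2m+1},\dots,\ell_{k-1}),\qquad m=\lceil k/2\rceil,\quad k=1,\dots,M. \tag{15}$$

This definition is recursive. By the next theorem, the conditions preceding the $k$th one ensure that its right-hand side is defined.

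**Theorem 4.1.** *(a) Every regular sequence $(\ell_0,\dots,\ell_M)$ is a history. The smallest order of a matrix which generates it is $\lceil M/2\rceil+1$.*

*(b) If $\sigma<\lambda_1$ and $x$ has grade $m$, then $(\ell_0(x),\dots,\ell_{2m-2}(x))$ is regular, and all further quotients obey*

$$\ell_k=G_m(\ell_{k-2m+1},\dots,\ell_{k-1}),\qquad k\ge2m-1. \tag{16}$$

*Consequently, a finite sequence is a history if and only if it is regular, or it is a regular sequence of some length $2m-1$ continued by (16).*

**Remark 4.2.** The first conditions in (15) are

$$\ell_1<\ell_0,\qquad\ell_2<\ell_1,\qquad\ell_3<G_2(\ell_0,\ell_1,\ell_2),\qquad\ell_4<G_2(\ell_1,\ell_2,\ell_3).$$

The first two express the descent property established in [1]. Thus three strictly decreasing values above $\sigma$ can be prescribed freely, but four cannot. The inequalities (15) play the role that the two families of Hankel determinants have in the Stieltjes moment problem.

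*Proof of Theorem 4.1.* Inverse iteration preserves the grade. Hence (b) follows from Theorem 3.1, applied to blocks of consecutive iterates. Inequality (11) gives (15) as long as $\lceil k/2\rceil$ is less than the grade. A vector of grade $m$ is its own model, which gives (16).

For (a) we use the functions $f_k$ from (4). In this proof, measures are finitely supported on $(0,\infty)$ and nonnegative, but not normalized. We show by induction on $M$ that, for a regular sequence, the convex cone

$$\mathcal C_M=\Bigl\{\Bigl(\int f_0\,d\tau,\dots,\int f_M\,d\tau\Bigr);\ \tau\text{ a measure}\Bigr\}$$

equals $\mathbb R^{M+1}$. This implies that the sequence is a history: add to any point mass a measure which cancels its $M+1$ integrals, normalize, and use (8).

For $M=0$ the claim holds because $f_0$ takes both signs. Assume that $\mathcal C_{M-1}=\mathbb R^M$. Fix measures which represent the unit vectors of $\mathbb R^M$ and their negatives. With their help, errors of size $\varepsilon$ in the first $M$ integrals can be cancelled while the last integral changes by $\mathcal O(\varepsilon)$. It therefore suffices to find two families of measures along which $\int f_k\,d\tau\to0$ for $k<M$, while $\int f_M\,d\tau$ has a negative and a positive limit, respectively. Then $\mathcal C_M$ contains the last unit vector and its negative. As it also projects onto $\mathbb R^M$, it is the whole space.

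For the first family take the point mass of weight $a^{2M}$ at $a$, and let $a\to0$. The first $M$ integrals tend to zero, and the last one tends to $-\ell_M<0$.

For the second family let $m=\lceil M/2\rceil$ and $K=\{M-2m+1,\dots,M-1\}$. By induction, $(\ell_0,\dots,\ell_{M-1})$ is a history. Let $\nu$ be the measure of its model for the steps $K$. Then $\int f_k\,d\nu=0$ for $k\in K$, and $\int f_M\,d\nu>0$ by (15).

If $M$ is odd, then $K=\{0,\dots,M-1\}$, and $\nu$ itself suffices. If $M$ is even, only the step $k=0$ is missing from $K$. Since $c_K(0)=2m-1$ is odd, Theorem 3.1 gives $R_0(\nu)\le\ell_0$. Hence $b=-\int f_0\,d\nu\ge0$. Add to $\nu$ the point mass of weight $b/a$ at $a$, and let $a\to\infty$. Its contribution to the integral of $f_0$ tends to $b$, and its contributions to all other integrals tend to zero. This completes the induction.

If $M$ is even, the model of the whole sequence has order at most $M/2+1$. If $M$ is odd, append one more Rayleigh quotient of a generating problem; the resulting model has order at most $(M+1)/2+1$. A smaller order is impossible. For $M\ge1$, a vector of grade at most $\lceil M/2\rceil$ would be its own model, which would give equality in the last condition of (15).

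Finally, a regular sequence of length $2m-1$ is generated by a vector of grade exactly $m$. By (b), its continuation by (16) is a history. This proves the last assertion. □

**Remark 4.3.** Theorems 2.1 and 3.1 remain valid if step $k$ uses its own prescribed shift $\sigma_k\le\sigma$. Put $s_{2k-1}=s_{2k}=\sigma_k$, and replace $t^{-j}$ by $\prod_{i=1}^{j}(t-s_i)^{-1}$ in the proofs. In (9) the factor $t$ becomes $t-s_j$, and $q_{r,j}=P_{r+1,j}(s_j)/P_{r,j}(s_j)$ is still positive. The remaining arguments carry over directly. In particular, $x_+$ and $x_-$ are extremal for every choice of such shifts after step $k_N$.

**Remark 4.4.** An example in [1] shows that descent can fail for an indefinite matrix. In fact, without definiteness no restriction is left. For arbitrary real numbers $\ell_0,\dots,\ell_M$ there are a nonsingular symmetric matrix and a vector whose iterates, with $\sigma=0$, have these Rayleigh quotients.

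To see this, note that any nontrivial linear combination of $f_0,\dots,f_M$, multiplied by $t^{2M}$, is a polynomial of odd degree. It therefore takes both signs on $\mathbb R\setminus\{0\}$. Hence the convex cone generated by the vectors $(f_0(t),\dots,f_M(t))$, $t\ne0$, lies in no closed half-space and equals $\mathbb R^{M+1}$. As in the proof of Theorem 4.1, this yields a spectral measure with the prescribed quotients.
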